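# Envy-free and Strategy-proof Learning of Demands Is Exponentially Costly in the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When demands are known, max-min fairness divides a resource efficiently, without envy, and without rewarding misreports. We determine the cost of keeping the last two properties when $n$ users have changing loads and their demands are learned from noisy feedback over $T$ rounds, in the nonparametric model of Kandasamy et al. (2020). Up to factors polynomial in $n$ and $\log T$, the least possible waste is $\min\{T,\sqrt{2^nT}\}$, whereas either property alone is compatible with waste $\sqrt T$. More generally, if envy is tolerated in $x\ge1$ rounds and a user may gain $\gamma\ge1$ by misreporting, the optimal waste is
$$\sqrt T+\min\big\{\sqrt{2^nT},\ T/\sqrt x,\ T/\gamma\big\}.$$
The exponential term arises because the mechanism must learn the same quantity again for each set of unsatisfied users.

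**Keywords:** Fair division, Envy-freeness, Strategy-proofness, Online learning, Lower bounds

## 1 Introduction

Suppose several users share a compute cluster, and each benefits from the resource up to a certain demand. Max-min fairness (MMF) raises all shares together and stops each user at her demand. It wastes nothing and treats each user at least as well as her entitlement would. It is also strategy-proof, and no user envies the share of another.

Kandasamy et al. (2020) observed that users rarely know their demands. In their model, a user reports a load in each round, receives an allocation, and reports how well her service performed. For nonparametric feedback they give a mechanism whose waste, unfairness and gain from manipulation are all $\tilde O(T^{2/3})$. A second mechanism has waste and unfairness $\tilde O(\sqrt T)$, with no incentive guarantee. They ask for hardness results, and in particular how fairness and incentive constraints affect the waste.

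In this work we answer this question for mechanisms that are to retain the envy-freeness of MMF. For every fixed $n$, waste $\tilde O(\sqrt T)$ is attainable while, with high probability, every round is fair and envy-free and no misreport pays. However, the waste must carry a factor of about $2^{n/2}$. If either envy-freeness or strategy-proofness is dropped, this factor becomes polynomial.

The obstruction comes from contention. A large demand can be tested only in rounds where other users leave enough of the resource free. A user can therefore help the mechanism learn about someone else by understating her load, so a strategy-proof mechanism must not let her profit from what is learned. Envy-freeness ties together the shares of all unsatisfied users. Information denied to one of them must then be denied to all, and there are exponentially many sets of unsatisfied users.

Section 2 describes the model. Section 3 gives the lower bound and the mechanisms that match it. The proofs are in the Appendix.

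### Related Work

MMF is a version of the uniform rule, which Sprumont (1991) characterised through efficiency, strategy-proofness and symmetry. Freeman et al. (2018) and Zahedi and Freeman (2026) prove impossibility results for repeated sharing when users know their demands. We know of no earlier lower bound for learning demands in the model of Kandasamy et al. (2020).

Several works learn fair allocations for non-strategic users. Guo et al. (2022) obtain $\tilde O(\sqrt T)$ loss in parametric exchange economies. For indivisible goods, Procaccia et al. (2024) and Schiffer and Zhang (2025) show that envy-freeness in expectation costs $\tilde\Theta(T^{2/3})$ regret. With strategic bidders and payments, Devanur and Kakade (2009) and Babaioff et al. (2014) prove $T^{2/3}$ lower bounds for deterministic truthful pay-per-click auctions. These rates are polynomial in the number of agents.

The closest result in spirit is that of Goldberg and Hartline (2003a): no truthful envy-free auction for digital goods is constant-competitive. It concerns revenue in a single round and involves no learning.

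Our mechanisms borrow three ideas. Estimates that one agent cannot move appear in the consensus estimates of Goldberg and Hartline (2003b). Removing users one at a time under a monotonicity condition is familiar from cost sharing (Moulin and Shenker, 2001) and clock auctions (Milgrom and Segal, 2020). Drawing rewards in advance is standard in bandit analysis (Lattimore and Szepesvári, 2020).

## 2 Problem Setup

### 2.1 Fair Division

A resource of size $1$ is shared by $n$ users with entitlements $e_i>0$ that sum to $1$. Write $e(S)=\sum_{i\in S}e_i$. For demands $d$ and a feasible allocation $a$, the *loss* and the *envy* are
$$\ell=\min\Big\{1-\sum_i\min(a_i,d_i),\ \sum_i(d_i-a_i)^+\Big\},\qquad \rho=\max_{i,k}\Big(\min\big(d_i,\tfrac{e_i}{e_k}a_k\big)-a_i\Big)^+.$$
The loss, which is that of Kandasamy et al. (2020), is the unused resource that someone could have used. The allocation is *fair* if $a_i\ge\min(d_i,e_i)$ for all $i$, and *envy-free* if $\rho=0$.

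Given stated demands $D$, MMF allocates $\min(D_j,e_jw)$ to user $j$, where $w\le\infty$ is the largest feasible level. Let $w_i$ solve $e_iw_i+\sum_{j\ne i}\min(D_j,e_jw_i)=1$, and put $\mathrm{cap}_i(D)=e_iw_i$. Then MMF gives user $i$ the amount $\min(D_i,\mathrm{cap}_i(D))$. Her cap is at least $e_i$, does not depend on $D_i$, and is non-increasing in the other demands. If $\mathrm{cap}_i(D)<D_i$, then $w=w_i$ and the whole resource is allocated.

### 2.2 Learning Demands Online

There are $T\ge2$ rounds. User $i$ has an unknown unit demand $\eta_i\in(0,1]$ and a fixed sequence of loads $v_{it}\in(0,\bar v]$. Her demand in round $t$ is $d_{it}=v_{it}\eta_i$, and her total utility is $\sum_tu_i(a_{it}/v_{it})$. The function $u_i$ is not reported. It is $1$-Lipschitz, vanishes at $0$, increases strictly on $[0,\eta_i]$, and is constant afterwards.

Each user first reports a performance threshold $\alpha_i$. In each round she reports her load, receives $a_{it}$, and reports a reward. A deviation may falsify any of her reports, using the past and full knowledge of the instance.

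We measure a possibly randomised mechanism by four quantities, each a supremum over instances:

- $L$ is the expected total loss under truthful reporting.
- $X$ is the expected number of rounds with $\rho_t>0$ under truthful reporting.
- $V$ is the expected total envy $\sum_t\rho_t$ under truthful reporting.
- $\Gamma$ is the largest increase in expected utility that one user can obtain by deviating.

Fix $\delta\in(0,1)$. A mechanism is *probably fair* (*probably envy-free*) if, under truthful reporting, all rounds are fair (envy-free) with probability at least $1-\delta$. It is *probably strategy-proof* if the run under any one user's deviation can be coupled with the truthful run so that, with probability at least $1-\delta$, she gains in no round. The last two properties give $X\le\delta T$ and $\Gamma\le\delta T$.

Since the instance is arbitrary, the other users may imitate any types. The strongest definition of Kandasamy et al. (2020) also allows opponents whose behaviour is consistent with no type. Our lower bound applies to that definition as well, but our upper bounds on incentives do not cover such opponents.

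### 2.3 Feedback Model

The reward of user $i$ is a fresh Bernoulli variable with mean $f_i(a_{it}/v_{it})$, where $f_i:\mathbb R_+\to[0,1]$ is unknown. Independent rewards in $[0,1]$ reduce to this case by randomised rounding.

**Assumption 1.** There are known constants $0<g\le\Lambda$ such that each $f_i$ is non-decreasing and $\Lambda$-Lipschitz, $f_i(\eta_i)=\alpha_i$, and $f_i(\eta_i+x)\ge\alpha_i+gx$ for $x\in[0,2]$.

This is the nonparametric model of Kandasamy et al. (2020), with bounded rewards, a known horizon, and the Lipschitz condition imposed on all of $\mathbb R_+$. Their near-threshold gradient condition, with slope $G$ and radius $\epsilon_G$, gives $g=G\min(1,\epsilon_G/2)$ by monotonicity.

## 3 Mechanisms & Theoretical Results

| Result | Loss | Fair | Envy-free | Strategy-proof |
|---|---|---|---|---|
| Kandasamy et al., Algorithm 2 | $T^{2/3}$ | shortfall $T^{2/3}$ | outside exploration | gain $T^{2/3}$ |
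| Kandasamy et al., Algorithm 3 | $\sqrt T$ | shortfall $\sqrt T$ | – | – |
| Theorem 1 (lower bound) | $\min\{T,\sqrt{2^nT}\}$ | not assumed | $X\le1$ | $\Gamma\le1$ |
| Theorem 2 | $\sqrt{2^nT}$ | yes | yes | yes |
| Theorem 3 | $\sqrt T$ | yes | – | yes |
| Theorem 4(a) | $\sqrt T$ | yes | yes | gain $\sqrt T$ |

*Table 1: Rates for nonparametric feedback, omitting factors polynomial in $n$ and $\log T$. "Yes" refers to the high-probability definitions of Section 2.2.*

### 3.1 The Lower Bound

Let $K_n=\binom{n-1}{\lfloor n/2\rfloor}\ge2^{n-1}/n$.

**Theorem 1.** *Let $n\ge4$, $e_i=1/n$, $\bar v\ge4/n$, $\Lambda\ge1/4$ and $g\le1/8$. Every mechanism satisfies $L\ge\sqrt T/(3n)$ and*
$$L\ \ge\ \frac1{15n}\min\Big\{\sqrt{K_nT},\ \frac T\Delta\Big\},\qquad\text{where }\ \Delta=8n+20n^2\Gamma+\min\big\{\sqrt{10nX},\,200n^4V\big\}.$$

For example, if $X,\Gamma\le1$, the loss is $\Omega(T/n^3)$ for every horizon $T\le2^n$. The bound also tolerates small envy in every round. If $V,\Gamma\le T^{1/2-c}$ with $0<c\le1/2$, and $2^n\ge T^{2c}$, then $L\ge T^{1/2+c}/\mathrm{poly}(n)$.

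### 3.2 A Common Template

Our mechanisms keep what has been learned separate from what may be used. *Learners* produce estimates of unit demands, and *ledgers* decide when an estimate becomes usable.

Let $R\ge1$ be an integer with $2^R\le T$, and put
$$\kappa=\Lambda/g,\qquad\lambda=\log(40\kappa nT/\delta),\qquad A=\lceil3000\,\kappa\lambda/g^2\rceil.$$

**Learners.** Each user has one learner for each precision $r\in[R]$. A learner is offered an allocation $o$ per unit load, plays some amount at most $o$, and sees the reward.

> **Algorithm 1: Learner with precision $r$ and threshold $\alpha$**
>
> Set $\theta=2^{-r}$, $\tau=g\theta/11$, $s=\tau/\Lambda$ and $m=\lceil\lambda/\tau^2\rceil$. The grid is $\{s,2s,\dots\}\cap(0,2]$, and the cell of a grid point $y$ is $(y-s,y]$. The learner keeps a pointer $p$ and plays $\min(o,p)$.
>
> *Descent.* Start with $p$ at the least grid point $\ge1$. After each play, let $y$ be the grid point whose cell contains it. Let $k$ be the number of plays in this cell and $\mu$ their mean reward.
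> - If $\mu-\sqrt{\lambda/k}>\alpha+\tau$, set $p\leftarrow y-s$.
> - Otherwise, if $y=p$ and $k\ge m$, begin the scan.
>
> *Scan.* Move $p$ to the least grid point $\ge p+6\tau/g$. Record a reward only when $o\ge p$. After $m$ new rewards at $p$, let $\hat f(p)$ be their mean.
> - If $\hat f(p)\ge\alpha+3\tau$, set $p\leftarrow p-s$ and continue.
> - Otherwise stop, and announce $Z_r=\theta+\min\{y\text{ scanned}:\hat f(y)\ge\alpha+5\tau\}$.

Here $\min\emptyset=\infty$. On a zero offer the learner plays zero and records nothing. If it has stopped, or its pointer has left the grid, it plays each offer in full.

**Ledgers.** In round $t$, the mechanism independently draws a precision $r_{jt}$ for each user $j$, with $\mathbb P(r_{jt}=r)=p_r:=2^r/(2^{R+1}-2)$.

A ledger for user $j$ is given a *ceiling* $c_t$ in every round. It is *active* in every round unless stated otherwise. Round $t$ *counts* for precision $r$ if the ledger is active, $r_{jt}=r$, and $c_t\ge v_{jt}Z_{jr}$.

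Precision $r$ is *open* once $Z_{jr}$ has been announced and at least $A4^r$ earlier rounds count for it. Rounds before the announcement are included in this count. Precision $0$, with $Z_{j0}=2$, is always open. The ledger's *estimate* of the demand is
$$D_t=v_{jt}\big(2^{-r_{jt}}+\min\{Z_{jr}:r\text{ is open}\}\big).$$

A *rule* specifies the ledgers, their ceilings, and a *cap* $C_j$ for each user. We omit the round index when possible.

> **Algorithm 2: One round of the mechanism**
> 1. Collect the loads and draw the precisions.
> 2. Compute all estimates. Let $Q_j$ be the least estimate among user $j$'s ledgers.
> 3. Compute the ceilings and caps from the rule.
> 4. Offer $\min(C_j,Q_j)/v_{jt}$ to user $j$'s learner of precision $r_{jt}$. Allocate $v_{jt}$ times its play, and pass it the reported reward.

To state the bounds, define
$$R(k)=\max\Big\{1,\Big\lfloor\tfrac12\log_2\tfrac T{Ak}\Big\rfloor\Big\},\qquad\mathcal L(k)=20\,n\bar v\sqrt{AkT}\,\log_2T+\delta T.$$

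### 3.3 Learning with Envy-freeness and Strategy-proofness

The *subset rule* keeps a ledger for user $j$ for every set $S\subseteq[n]\setminus\{j\}$. Its estimate $D_j^S$ represents what may be known about $j$ without help from anyone in $S$. For nonempty $S$, let
$$w(S)=\Big(1-\sum_{j\notin S}D_j^S\Big)\Big/e(S).$$
Call $[n]$ *reachable*. If $S$ is reachable, $j\in S$ and $D_j^{S\setminus j}\le e_jw(S)$, call $S\setminus j$ reachable too. The ceilings and caps are
$$c_j^S=e_j\max\{w(P):P\text{ reachable},\ P\supseteq S\cup\{j\}\},\qquad C_j=c_j^\emptyset.$$

**Theorem 2.** *With $R=R(2^{n-1})$, the subset rule is probably fair, probably envy-free and probably strategy-proof, and $L\le\mathcal L(2^{n-1})$.*

For $\bar v=4/n$, $\delta=1/T$ and fixed $\Lambda,g$, this bound is $O(\sqrt{2^nT}\log^{3/2}(nT))$. The base of the exponential in Theorem 1 is therefore exact.

### 3.4 Learning without Envy-freeness

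The *priority rule* draws a uniformly random order $\prec$ of the users in each round. User $j$ has a base ledger with ceiling $e_j$. Let $y_j$ be the smaller of its estimate and $e_j$. For each $i\ne j$ she also has a ledger with estimate $D_j^i$, which is active only when $j$ comes first. The ceilings of these ledgers and the caps are
$$c_j^i=1-e_i-\sum_{k\ne i,j}y_k,\qquad C_i=\max\Big\{e_i,\ 1-\sum_{j\prec i}D_j^i-\sum_{j\succ i}y_j\Big\}.$$

**Theorem 3.** *With $R=R(n^2)$, the priority rule is probably fair and probably strategy-proof, and $L\le\mathcal L(n^2)$.*

### 3.5 Learning with Some Envy or Some Manipulation

Two rules with one ledger per user match the remaining regimes. Let $D$ be the vector of estimates.

The *plain rule* sets both the ceiling and the cap of user $j$ to $\mathrm{cap}_j(D)$.

The *exploring rule* sets all ceilings to $1$. Each round is independently an exploration round with probability $\beta$. Such a round draws a uniformly random order, sets $C_i=(1-\sum_{j\prec i}D_j)^+$, and activates only the first user's ledger. In other rounds no ledger is active and $C_i=\mathrm{cap}_i(D)$.

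**Theorem 4.** *(a) The plain rule is probably fair and probably envy-free, with*
$$L\le n\bar vR\,(8A2^R+6T2^{-R})+\delta T,\qquad\Gamma\le\frac{8n\bar vAR2^R}{\min_ie_i}+\delta T.$$
*(b) With $R=R(n/\beta)$, the exploring rule is probably strategy-proof, $X\le(\beta+\delta)T$, and $L\le\mathcal L(n/\beta)$.*

Exploration rounds in (b) need not be fair. Combining the theorems gives the optimal loss for every budget on envious rounds and on manipulation.

**Corollary 5.** *In the setting of Theorem 1, fix $\Lambda$ and $g$, and let $\bar v\le1$. For $x,\gamma\ge1$, the infimum of $L$ over mechanisms with $X\le x$ and $\Gamma\le\gamma$ is*
$$\sqrt T+\min\big\{\sqrt{2^nT},\ T/\sqrt x,\ T/\gamma\big\},$$
*up to factors polynomial in $n$ and $\log T$.*

### 3.6 Proof Sketches & Discussion

In the lower bound, the only relevant unknown is whether one user's demand is slightly smaller than it might be. Time is cut into blocks, and each block has a different set $H$ of heavily loaded users. An efficient mechanism passes the small saving to $H$.

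We now change the members of $H$, one at a time, into users who are overloaded in all other blocks. Strategy-proofness says that the changed user keeps her part of the saving. Envy-freeness says that the rest of $H$ keep theirs. After all the changes, no earlier envy-free round has room for an informative test, so the mechanism cannot know that the saving exists. It must therefore waste a constant fraction of the saving in every block of the original instance.

The upper bounds face two difficulties. First, one user's reports affect the points at which another is tested. The scan in Algorithm 1 removes this influence, since its output does not depend on where it began. Second, reports affect when an estimate is ready. Ledgers remove this influence by counting only opportunities that would have existed regardless. The random term $2^{-r_{jt}}$ leaves room to finish a coarse scan that one ledger needs after another ledger has obtained a finer estimate.

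These results also show where the exponent $2/3$ belongs. Algorithm 2 of Kandasamy et al. (2020) runs MMF on upper confidence bounds outside its exploration phases, so those rounds are probably envy-free. Its analysis charges unit loss to each exploration round. For $n=\lceil\frac13\log_2T\rceil$ and large $T$, Theorem 1 gives
$$L+X\ge T^{2/3}/\mathrm{polylog}\,T\qquad\text{whenever }\Gamma\le T^{1/3}.$$
Under this accounting, no choice of exploration phases gives a strategy-proof mechanism with a bound of $\mathrm{poly}(n)\,T^{2/3-c}$ for a constant $c>0$. Theorem 2 attains the exponent $1/2$ by paying exponentially in $n$.

## 4 Conclusion

All the guarantees of MMF considered here can be kept while learning demands at rate $\sqrt T$, and a factor of about $2^{n/2}$ is necessary and sufficient for doing so.

We have not determined the polynomial factors in $n$, or matched the dependence of Theorem 1 on the total envy $V$. The lower bound uses an S-shaped utility, which the model permits. Whether it persists when all utilities are known to be linear up to the demand is open.

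---

# Appendix

Appendix A proves the lower bound. Appendix B analyses learners and ledgers, and Appendix C applies this analysis to the four rules.

## A Proof of Theorem 1

We multiply loads, demands, allocations, losses and envies by $n$. The resource then has size $n$, and utilities are unchanged. The symbols $L$ and $V$ keep their original units.

All thresholds are $1/2$. For $\eta\in(0,1]$, let
$$F_\eta(x)=\tfrac12+\tfrac18(\min(x,3)-\eta).$$
This payoff satisfies Assumption 1 with unit demand $\eta$ and takes values in $[3/8,7/8]$. On that interval, the Bernoulli relative entropy obeys
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{64}7(p-q)^2.\tag{1}$$

### A.1 The bound $L\ge\sqrt T/(3n)$

Let $\epsilon=1/(2\sqrt T)$. Users 1 and 2 have load $2$ and payoffs $F_{(1+\epsilon)/2}$ and $F_{(1-\epsilon)/2}$. A second instance swaps these payoffs. All other users have load $1$ and payoff $F_1$.

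The total demand is $n$, so the loss equals the unmet demand. The coordinatewise maximum of the two demand vectors sums to $n+2\epsilon$. Hence the losses of any allocation in the two instances sum to at least $2\epsilon$.

By (1) and the chain rule, the relative entropy between the two runs is at most $2T\epsilon^2/7=1/14$. By Pinsker's inequality, their total variation distance is below $1/5$. One instance therefore has expected loss at least $\frac45\epsilon T\ge\sqrt T/3$. Dividing by $n$ proves the bound.

This also implies the second bound of the theorem when $\Delta^2>T$. Assume from now on that $\Delta^2\le T$.

### A.2 The instances

Set
$$B=\lceil\max(\Delta^2,T/K_n)\rceil\le T,\qquad\epsilon=B^{-1/2}\le\frac1{8n},\qquad\zeta=\frac\epsilon{2n},\qquad\xi=\frac\zeta{10n}.$$
Call a round *calm* if its envy is at most $\xi$. In any truthful run, the expected number of other rounds is at most $N:=\min(X,nV/\xi)$. Since $\sqrt B\ge\Delta$,
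$$N\le\frac B{10n},\qquad\Gamma\le\frac{\zeta B}{10n}.\tag{2}$$

Let $h=\lfloor n/2\rfloor$, and define $w$ by
$$(h+1)w+\tfrac12(n-1-h)=n.$$
Then $7/6\le w<3/2$. Users $1,\dots,n-1$ have payoff $F_1$, so their demands equal their loads. User $n$ always has load $2$ and one of the payoffs
$$f^+=F_{w/2},\qquad f^-(x)=f^+(x)+\tfrac18\min\big\{(x-w/2+\epsilon)^+,\ \epsilon/2\big\}.$$
Both satisfy Assumption 1 and take values in $[3/8,7/8]$. Her demand is $w$ under $f^+$ and $w-\epsilon$ under $f^-$. The payoffs differ by at most $\epsilon/16$, and they agree whenever her allocation is at most $w-2\epsilon$.

Form $\lfloor T/B\rfloor\le K_n$ consecutive blocks of $B$ rounds, and assign distinct $h$-element subsets of $[n-1]$ to them. In each block, members of its set have load $2$, and the other users in $[n-1]$ have load $1/2$. Leftover rounds repeat the loads of the last block. Call the resulting instances $I_0^+$ and $I_0^-$.

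Fix a block $\mathcal B$ with set $H=\{i_1,\dots,i_h\}$. Obtain $I_k^\pm$ from $I_0^\pm$ by giving users $i_1,\dots,i_k$ load $4$ in all rounds outside $\mathcal B$. Write $\mathbb E_k^\pm$ for expectation in the truthful run on $I_k^\pm$.

**Lemma 6.** *The following hold in calm rounds.*

1. *In every $I_k^\pm$, all allocations are below $2$.*
2. *In $I_h^+$, all allocations in $\mathcal B$ are at most $w+\zeta/10$.*
3. *In $I_h^\pm$, all allocations before $\mathcal B$ are below $w-2\epsilon$.*

*Proof.* If someone receives at least $y$ in a calm round, then each user $j$ receives at least $\min(d_j,y)-\xi$. Thus
$$\sum_j\min(d_j,y)\le n+n\xi=n+\zeta/10.\tag{3}$$
For $y=2$, the left side is at least $n+h(2-w)-\epsilon\ge n+1-\epsilon$, which contradicts (3). This proves the first claim.

In block $\mathcal B$ of $I_h^+$, for $y\in[w,2]$, the left side is $n+h(y-w)$. This proves the second claim.

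The set of any earlier block omits some member of $H$. In $I_h^\pm$, that member has demand $4$ there. For $y=w-2\epsilon>1$, the left side of (3) is at least
$$(h+2)y+\tfrac12(n-2-h)=n-2(h+1)\epsilon+y-\tfrac12\ge n+\tfrac14,$$
which proves the third claim. ∎

### A.3 The loss in one block

Define
$$\varphi(a)=\min\{1,(a-w)^+/\zeta\},\qquad\Phi=\sum_{t\in\mathcal B}\min_{i\in H}\varphi(a_{it})\in[0,B].$$
In a calm round of $\mathcal B$, all members of $H$ receive less than their demand $2$. Their allocations therefore differ by at most $\xi$, and their values of $\varphi$ differ by at most $1/(10n)$.

**Step 1: small loss requires large $\Phi$.** Consider a calm round of $\mathcal B$ in $I_0^-$ with $\min_{i\in H}\varphi(a_i)<1$. Every member of $H$ receives at most $w+\zeta+\xi$. Hence
$$\sum_j\min(a_j,d_j)\le n-\epsilon+h(\zeta+\xi)\le n-\epsilon/2.$$
The unmet demand is at least $2-w-\zeta\ge\epsilon/2$. So the round has loss at least $\epsilon/2$, and
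$$\mathbb E_0^-\sum_{t\in\mathcal B}\ell_t\ge\frac\epsilon2\big(B-N-\mathbb E_0^-\Phi\big).\tag{4}$$

**Step 2: changing one user barely reduces $\Phi$.** Give user $i_k$ the utility $u(x)=\frac\zeta2\varphi(2x)$. It is the uniform limit of the admissible utilities $(1-\iota)u(x)+\iota\min(x,1)$ as $\iota\downarrow0$. The mechanism does not observe utilities, so the bound $\Gamma$ applies to $u$ too.

In $I_k^-$, her utility in a round of $\mathcal B$ is $\frac\zeta2\varphi(a)$. Outside $\mathcal B$ it is $\frac\zeta2\varphi(a/2)$, which vanishes in calm rounds by Lemma 6(1). Her expected truthful utility is thus at most
$$\frac\zeta2\Big(\mathbb E_k^-\Phi+\frac B{10n}+N\Big).$$

She can instead report the loads of $I_{k-1}^-$, together with simulated rewards drawn as if those loads were real. The run then has the law of the truthful run on $I_{k-1}^-$. Her expected utility from $\mathcal B$ alone is at least $\frac\zeta2\mathbb E_{k-1}^-\Phi$. Therefore
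$$\mathbb E_{k-1}^-\Phi\le\mathbb E_k^-\Phi+\frac B{10n}+N+\frac{2\Gamma}\zeta.$$
Summing over $k\le h\le n/2$ and using (2) gives $\mathbb E_0^-\Phi\le\mathbb E_h^-\Phi+B/5$.

**Step 3: $\Phi$ is small in $I_h^+$.** By Lemma 6(2), $\mathbb E_h^+\Phi\le N+B/10$.

**Step 4: the last two instances are hard to distinguish.** Compare the runs on $I_h^+$ and $I_h^-$ up to the end of $\mathcal B$. Only the rewards of user $n$ have different conditional laws. By Lemma 6(3), these laws agree in calm rounds before $\mathcal B$. By (1) and the chain rule, the relative entropy is at most $(N+B)\epsilon^2/28\le1/14$. Pinsker's inequality gives $\mathbb E_h^-\Phi\le\mathbb E_h^+\Phi+B/5$.

Steps 2–4 give $\mathbb E_0^-\Phi\le B/2+N$. Since $N\le B/40$, the right side of (4) is at least $\epsilon B/5=\sqrt B/5$.

This holds for every block of the single instance $I_0^-$. Returning to the original units, and using $B\le2\max(\Delta^2,T/K_n)$,
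$$L\ge\Big\lfloor\frac TB\Big\rfloor\frac{\sqrt B}{5n}\ge\frac T{10n\sqrt B}\ge\frac1{15n}\min\Big\{\frac T\Delta,\sqrt{K_nT}\Big\}.\qquad∎$$

**Remark.** The exponential cost is present without noise. Suppose rewards equal their means and $X=\Gamma=0$. Take $B=1$, $\epsilon=1/(8n)$ and $\min(T,K_n)$ blocks. Steps 1–3 are unchanged. In Step 4, the two runs have identical laws up to and including the allocation in $\mathcal B$. Hence $L\ge\min(T,K_n)/(40n^2)$.

## B Some Intermediate Results

### B.1 Learners

For each truthful user, precision and grid point $y$, draw in advance a *tape* of $m$ independent Bernoulli variables with mean $f(y)$. Use the tape to supply the rewards recorded at $y$ during the scan. No entry is used twice, so the law of the run is unchanged.

Now $\hat f(y)$ is defined on the whole grid. From here on, let
$$Z_r=2^{-r}+\min\{y\text{ in the grid}:\hat f(y)\ge\alpha+5\tau\}.$$
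This value depends only on the tapes.

**Lemma 7.** *Let user $j$ be truthful, and let her offers be chosen in any non-anticipating way. There is an event $\mathcal E_j$ of probability at least $1-\delta/(4n)$ on which, for all $r\in[R]$:*

1. *$\eta_j+2^{-r}<Z_{jr}\le\eta_j+2^{1-r}$;*
2. *on an offer $o$, the learner plays at least $\min(o,\eta_j)$;*
3. *any value that it announces equals $Z_{jr}$;*
4. *it announces after at most $A4^r$ offers of size at least $\eta_j+2^{-r}$.*

*Proof.* Let $\mathcal E_j$ be the event that two conditions hold at all precisions. First, $|\hat f(y)-f(y)|\le\tau$ at every grid point. Second, for each cell and each $k\le T$, the first $k$ descent rewards in the cell have a mean within $\sqrt{\lambda/k}$ of the mean of $f$ over those plays.

By the Azuma–Hoeffding inequality, each individual statement fails with probability at most $2e^{-2\lambda}$. There are at most $44\kappa T$ grid points in all, with at most $2T$ statements each. The choice of $\lambda$ gives the probability bound. Assume $\mathcal E_j$ from now on, and drop the index $j$.

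*Claim 1.* If $\hat f(y)\ge\alpha+5\tau$, then $f(y)>\alpha$, so $y>\eta$. Every grid point $y\ge\eta+6\tau/g$ has $\hat f(y)\ge\alpha+5\tau$. The least of these points is at most $\eta+7\tau/g\le\eta+\theta$, because $s\le\tau/g$.

*Claim 2.* Initially $p\ge1\ge\eta$. In either phase, the pointer is lowered to $y-s$ only when $f(y)>\alpha+\tau$. Then $f(y-s)>\alpha$, so $y-s>\eta$. Thus $p\ge\eta$ throughout.

*Claim 3.* When the descent ends, the mean of $f$ over the plays in the cell of $p$ is at most $\alpha+3\tau$. Hence $f(p)\le\alpha+4\tau$ and $p\le\eta+4\tau/g$. The scan therefore starts in $[\eta+6\tau/g,\eta+\theta]$, at a point with $\hat f\ge\alpha+5\tau$. It stops at a point with $f<\alpha+4\tau$. No grid point at or below that point has $\hat f\ge\alpha+5\tau$, so the minimiser defining $Z_r$ has been scanned.

*Claim 4.* Call an offer *high* if it is at least $\eta+\theta$. The scan visits at most $\theta/s+1\le12\kappa$ points and records a reward on every high offer. It therefore uses at most $12\kappa m$ high offers.

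In the descent, a high offer produces a play of at least $\eta$. Call a cell *far* if its left endpoint is $\eta+z$ with $z\ge4\tau/g$.

At most $4\kappa+2\le6\kappa$ cells meet $[\eta,\infty)$ without being far. They lie below $\eta+\theta$, so a high offer leads to such a cell only when it is the cell of $p$. After $m$ such plays, the pointer has passed the cell or the descent has ended. These cells use at most $6\kappa m$ high offers.

On a far cell, $f\ge\alpha+gz$. The pointer passes it once $k\ge16\lambda/(gz)^2$, since then $\mu-\sqrt{\lambda/k}\ge\alpha+gz/2>\alpha+\tau$. The values of $z$ are spaced by $s$. The total number of plays in far cells is thus at most
$$\frac2s+\frac\lambda{\tau^2}+\frac1s\int_{4\tau/g}^\infty\frac{16\lambda}{g^2z^2}\,dz\le\kappa m+m+4\kappa m\le6\kappa m.$$
Here we used $g\le1/2$, which follows from Assumption 1.

Altogether the learner needs at most $24\kappa m$ high offers. Since $m\le122\lambda4^r/g^2$, this is at most $A4^r$. ∎

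### B.2 Ledgers

Call a rule *admissible* if it has the following properties.

- **(R1)** $\sum_j\min(C_j,Q_j)\le1$ for all reports.
- **(R2)** The ceiling of an active ledger of user $j$ is at most $C_j$.
- **(R3)** Each ledger of user $j$ has a *rate* $q>0$. Given the tapes, the earlier rounds and its current ceiling, the probability that it is active and $r_{jt}=r$ equals $qp_r$.

All four rules satisfy (R3). Activity is decided by a fresh random draw, and the ceilings of user $j$ involve neither that draw nor $r_{jt}$.

**Lemma 8.** *Under an admissible rule, the following hold on $\mathcal E_j$ for a truthful user $j$, whatever the others report.*

1. *In each of her ledgers, precision $r\ge1$ is open if and only if at least $A4^r$ earlier rounds count for it.*
2. *In every round, $\min(a_j,d_j)=\min(C_j,d_j)$.*

*Proof.* By Lemma 7(1) and (3), every estimate is at least $v_{jt}(\eta_j+2^{-r_{jt}})$. In a round that counts for $r$, (R2) gives $C_j\ge v_{jt}Z_{jr}$. The learner of precision $r$ then receives an offer of at least $\eta_j+2^{-r}$. By Lemma 7(4), it has announced after $A4^r$ such rounds. This proves the first claim.

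The second claim follows from $Q_j\ge d_j$, $a_j\le C_j$ and Lemma 7(2). ∎

In a truthful run, let $\mathcal E=\bigcap_j\mathcal E_j$, and put $D_{jt}^*=v_{jt}(2^{-r_{jt}}+Z_{jR})$. On $\mathcal E_j$, the values $Z_{jr}$ are non-increasing in $r$. So $D_{jt}^*$ lies between $d_{jt}$ and each estimate for user $j$.

**Lemma 9.** *In a truthful run of an admissible rule, a ledger of user $j$ with rate $q$ satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\big(\min(c_t,D_t)-D_{jt}^*\big)^+\Big]\le\frac{8\bar vAR2^R}q.$$

*Proof.* Suppose $\mathcal E$ holds and the term of round $t$ is positive. Let $y=\min(c_t,D_t)/v_{jt}-2^{-r_{jt}}$. Then $Z_{jr}<y\le Z_{j,r-1}$ for some $r\in[R]$. The term is at most $\bar v(Z_{j,r-1}-\eta_j)\le\bar v2^{2-r}$. Moreover, $c_t\ge v_{jt}Z_{jr}$ and precision $r$ is not open.

Let $N_r$ be the number of rounds in which $c_t\ge v_{jt}Z_{jr}$ and fewer than $A4^r$ earlier rounds count for $r$. By Lemma 8(1), the sum is at most $\bar v\sum_r2^{2-r}N_r$ on $\mathcal E$.

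Each of these $N_r$ rounds counts with conditional probability $qp_r\ge q2^{r-R-1}$, and at most $A4^r$ of them count. Hence $\mathbb EN_r\le2A2^{R+r}/q$. Summing over $r$ proves the lemma. ∎

Call $(\min(c_t,D_t)-d_{jt})^+$ the *excess* of a ledger of user $j$.

**Lemma 10.** *Consider an admissible rule in which each user's ledgers satisfy $\sum1/q\le k$. Suppose that, on $\mathcal E$, the loss in each round is at most the total excess of a set of ledgers containing at most two per user. Then*
$$L\le n\bar vR\,(8Ak2^R+6T2^{-R})+\delta T.$$
*For $R=R(k)$, we have $L\le\mathcal L(k)$.*

*Proof.* On $\mathcal E$, an excess is at most the term in Lemma 9 plus $D_{jt}^*-d_{jt}$. Since $\mathbb E\,2^{-r_{jt}}\le R2^{-R}$, Lemma 7(1) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(D_{jt}^*-d_{jt})\big]\le3\bar vR2^{-R}.$$
Sum the first terms over all ledgers, and count the second terms twice per user and round. The complement of $\mathcal E$ contributes at most $\delta T$. This proves the first bound.

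If $T\ge4Ak$, then $2^{R(k)}$ lies between $\frac12\sqrt{T/(Ak)}$ and $\sqrt{T/(Ak)}$, and the second bound follows. Otherwise use $L\le n\bar vT\le2n\bar v\sqrt{AkT}$. ∎

**Lemma 11.** *Suppose an admissible rule has, for each user $i$, a family of ledgers of other users with the following property. The cap $C_i$, and the ceilings and activity of ledgers in the family, are functions of the family's current estimates and the mechanism's random draws. Then the rule is probably strategy-proof.*

*Proof.* Couple the truthful run and a deviation of user $i$ by using the same mechanism draws and the same tapes for all $j\ne i$. With probability at least $1-\delta$, the events $\mathcal E_j$ for $j\ne i$ hold in both runs, and $\mathcal E_i$ holds in the truthful run.

By Lemma 8(1), each estimate in the family is then determined by the tapes, the owner's loads, the mechanism's draws, and the ledger's earlier ceilings and activity. By induction on $t$, the estimates and ceilings in the family agree in the two runs. So does $C_{it}$.

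The deviating user receives at most $C_{it}$. By Lemma 8(2), her truthful utility in round $t$ is exactly $u_i(C_{it}/v_{it})$. Thus she gains in no round. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 2

The ceiling $c_j^S$ is non-increasing in $S$ by definition. This gives (R2). It also shows that a round which counts for a larger set counts for a smaller one. Hence, for all reports,
$$D_j^P\le D_j^S\qquad\text{whenever }P\subseteq S\text{ and }j\notin S.\tag{5}$$
In particular, $Q_j=D_j^\emptyset$.

**Lemma 12.** *Fix a round.*

1. *If $P\ne\emptyset$ is reachable, then $D_j^P\le e_jw(P)$ for all $j\notin P$, and $w(P)\ge w(S)$ for all $S\supseteq P$.*
2. *The intersection of two reachable sets is reachable.*

*Proof.* Consider a permitted step from $S$ to $P=S\setminus j\ne\emptyset$. By (5),
$$e(P)w(P)\ge e(S)w(S)-D_j^P\ge e(P)w(S).$$
So $w$ does not decrease along a chain of steps. Together with (5), this proves the first assertion of part 1 by induction. For any $S\supseteq P$, we then have
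$$e(S)w(S)\le1-\sum_{j\notin S}D_j^P=e(P)w(P)+\sum_{j\in S\setminus P}D_j^P\le e(S)w(P).$$

For part 2, let $P$ be reachable and let $[n]=S_0\supset S_1\supset\cdots$ be a chain of permitted steps. We show by induction that each $P\cap S_k$ is reachable. Let $S_{k+1}=S_k\setminus j$. There is nothing to prove if $j\notin P$. Otherwise, (5) and part 1 give
$$D_j^{P\cap S_{k+1}}\le D_j^{S_{k+1}}\le e_jw(S_k)\le e_jw(P\cap S_k),$$
so $j$ may be removed from $P\cap S_k$. ∎

Let $H$ be the smallest reachable set. A user $j\notin H$ is removed from some reachable $S\supseteq H\cup\{j\}$ on the way to $H$. Thus
$$Q_j\le D_j^H\le D_j^{S\setminus j}\le e_jw(S)\le c_j^H\le C_j\qquad(j\notin H).\tag{6}$$
For $j\in H$, Lemma 12(1) and the minimality of $H$ give
$$C_j=c_j^{H\setminus j}=e_jw(H)<D_j^{H\setminus j}\qquad(j\in H).\tag{7}$$

**Feasibility.** If $H\ne\emptyset$, then
$$\sum_j\min(C_j,Q_j)\le e(H)w(H)+\sum_{j\notin H}D_j^H=1.$$
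If $H=\emptyset$ and the last step removes $i$, then $\sum_jQ_j\le e_iw(\{i\})+\sum_{j\ne i}D_j^{\{i\}}=1$. This proves (R1).

**Fairness.** We have $C_j\ge e_jw([n])=e_j$. By Lemma 8(2), every round is fair on $\mathcal E$.

**Envy-freeness.** Assume $\mathcal E$, and suppose $a_i<d_i$. Then $a_i=C_i<d_i\le Q_i$. By (6) and (7), $i\in H$ and $a_i=e_iw(H)$. Every user $k$ receives at most $e_kw(H)$: this follows from (7) if $k\in H$, and from $a_k\le D_k^H$ and Lemma 12(1) otherwise. So user $i$ envies nobody.

**Efficiency.** Assume $\mathcal E$. If $H=\emptyset$, all demands are met and the loss is zero. Otherwise, Lemma 8(2) gives
$$\ell\le1-\sum_j\min(C_j,d_j)=\sum_{j\notin H}(D_j^H-d_j)+\sum_{j\in H}(e_jw(H)-d_j)^+.$$
By (6) and (7), the term of user $j$ is the excess of her ledger for the set $H\setminus j$. Apply Lemma 10 with $k=2^{n-1}$.

**Strategy-proofness.** Take the family of all ledgers whose set contains $i$. A chain leading to a set that contains $i$ passes only through such sets. Their reachability and their values of $w$ therefore depend only on estimates in the family. The same is then true of the family's ceilings and of $C_i$. Apply Lemma 11. ∎

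### C.2 Proof of Theorem 3

**Feasibility.** If $\min(C_j,Q_j)\le e_j$ for all $j$, then (R1) holds. Otherwise let $i$ be the last user in the order for whom this fails. Each later user has $\min(C_j,Q_j)\le y_j$, and each earlier user has $Q_j\le D_j^i$. Since $C_i>e_i$, the formula for $C_i$ gives (R1).

For (R2), the base ceiling $e_j$ is at most $C_j$. When $j$ comes first, $C_j\ge1-\sum_{k\ne j}y_k\ge c_j^i$.

**Fairness and strategy-proofness.** Fairness follows from $C_i\ge e_i$ and Lemma 8(2). For Lemma 11, take the base ledgers of all $j\ne i$, together with the ledgers whose estimates are $D_j^i$.

**Efficiency.** Assume $\mathcal E$. Let $i$ be the first user with $C_i<d_i$. If there is none, the loss is zero. Let $b_j=(y_j-d_j)^+$, which is the excess of $j$'s base ledger, and put
$$Y=1-\sum_{j\prec i}d_j-\sum_{j\succ i}y_j.$$
Since $\min(C_j,d_j)\ge y_j-b_j$, we have $\ell\le Y-C_i+\sum_{j\succ i}b_j$.

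If $D_j^i\le c_j^i$ for all $j\prec i$, use $Y-C_i\le\sum_{j\prec i}(D_j^i-d_j)$. Otherwise choose $j\prec i$ with $c_j^i<D_j^i$, and use
$$Y-C_i\le Y-e_i=c_j^i-d_j+\sum_{k\prec i,\,k\ne j}(y_k-d_k).$$
In both cases,
$$\ell\le\sum_{j\ne i}\Big[b_j+\big(\min(c_j^i,D_j^i)-d_j\big)^+\Big].$$
Each user has one ledger of rate $1$ and $n-1$ ledgers of rate $1/n$. Apply Lemma 10 with $k=n^2$. ∎

### C.3 Proof of Theorem 4

Write $\bar a_j=\min(C_j,D_j)$. In both rules, $\bar a$ is either the MMF allocation for $D$ or the allocation that serves $D$ in a given order. This gives (R1), and (R2) is immediate.

Assume $\mathcal E$. If some user has $a_i<d_i$, then $a_i=C_i<D_i$, and so $\sum_j\bar a_j=1$. Hence $\ell\le\sum_j(\bar a_j-d_j)^+$. In both rules the ceiling is at least $C_j$, so this is at most the total excess. Lemma 10 gives the loss bounds, with $k=1$ and $k=n/\beta$ respectively.

When the caps are the MMF caps, they are at least the entitlements. Also, an unsatisfied user $i$ receives $e_iw_i$ while each user $k$ receives at most $e_kw_i$. These rounds are therefore fair and envy-free on $\mathcal E$. This proves the claims about fairness and envy.

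For the exploring rule, Lemma 11 applies to the ledgers of all users other than $i$. This completes (b).

It remains to bound $\Gamma$ in (a). Use the coupling and the event from the proof of Lemma 11. In the deviating run, the other users' estimates are at least $D_j^*$, so user $i$ receives at most $\mathrm{cap}_i(D^*)$.

She can gain only in a round where her truthful cap satisfies $C_i<d_i$. In such a round, $v_{it}\ge d_i>e_i$ and $C_i=1-\sum_{j\ne i}\bar a_j$. The level defining $\mathrm{cap}_i(D^*)$ is at least her truthful level $w_i$, and $\bar a_j\le e_jw_i$. Therefore
$$\mathrm{cap}_i(D^*)-C_i\le\sum_{j\ne i}\big(\bar a_j-\min(D_j^*,\bar a_j)\big)=\sum_{j\ne i}(\bar a_j-D_j^*)^+.$$
Her gain in the round is at most this quantity divided by $e_i$. Sum over rounds using Lemma 9, and add $\delta T$ for the exceptional event. ∎

### C.4 Proof of Corollary 5

The lower bound follows from Theorem 1, since $\Delta\le\mathrm{poly}(n)\max(\gamma,\sqrt x)$.

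For the upper bound take $\delta=1/(2T)$, and omit factors polynomial in $n$ and $\log T$. Each of the following mechanisms has $X\le x$ and $\Gamma\le\gamma$.

- The subset rule has loss $\sqrt{2^nT}$.
- The exploring rule with $\beta=\min\{1,x/(2T)\}$ has loss $\sqrt T+T/\sqrt x$.
- The plain rule has loss $\sqrt T+T/\gamma$ when $R$ is the largest integer with
$$2^R\le\min\Big\{\sqrt T,\ \frac\gamma{16n^2A\log_2T}\Big\}.$$
If no $R\ge1$ qualifies, always allocating the entitlements gives the same bound.

The best of the three matches the lower bound. ∎
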